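# Faster Approximations for Geometric Packing and Covering LPs via Static Emptiness Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed packing and covering LPs with polynomially bounded coefficients that are defined implicitly by a range space with $m$ points and $n$ ranges, and that may have explicit side constraints with $N$ nonzeroes. Chekuri, Har-Peled and Quanrud (SODA 2020) compute $(1\pm\varepsilon)$-approximate solutions in nearly linear time, with leading term $(m+n)/\varepsilon^4$. They need nearly linear emptiness oracles that support deletions, and they ask whether deletions can be avoided. We give a randomized algorithm that needs only *static* nearly linear emptiness oracles and runs in $\widetilde O(N/\varepsilon+(m+n)/\varepsilon^2)$ time. For general range spaces accessed through emptiness queries, the second term is optimal up to logarithmic factors when $\varepsilon$ is small and $\min\{m,n\}$ is at least a large constant times $\varepsilon^{-2}\log(m+n)$. For disks in the plane and halfspaces in $\mathbb R^3$ we use the geometry to reach $\widetilde O(N/\varepsilon+(m+n)/\varepsilon^{4/3})$ time. Both algorithms rest on a width-independent solver that uses $\widetilde O(1/\varepsilon)$ matrix-vector products and tolerates nearly unbiased relative errors of about $\sqrt\varepsilon$ in each of them.

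## 1. Introduction

Set Cover, Set Multicover and capacitated packing have natural geometric versions, in which the elements are points and the sets are ranges such as disks or halfspaces. An instance is described by its $m$ points and $n$ ranges, but it can have $\Theta(mn)$ incidences. A fast algorithm must therefore work without listing them.

**LP rounding in geometry.** For disks, rounding the natural LP relaxation gives constant factor approximations for weighted covering [7], multicovering [5] and packing [14]. Agarwal and Pan [2] combined multiplicative weight updates (MWU) with geometric data structures to approximate unweighted covering problems in nearly linear time. Chekuri, Har-Peled and Quanrud [10] gave a general method for solving the LPs themselves. It accommodates weights, capacities and side constraints, and it accesses the ranges through emptiness oracles. Chan and He [8] then obtained faster constant factor approximations for covering by disks and halfspaces.

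**Limitations of previous work.** The running time in [10] grows as $\varepsilon^{-4}$: there are about $\varepsilon^{-2}$ updates per constraint, and they are guided by range counts of relative accuracy $\varepsilon$, which are themselves expensive. In addition, geometric covering constraints require an oracle with deletions. Removing this requirement is posed as an open problem in [10, Section 2.1].

**Our contributions.** We prove the following for finite range spaces and polynomially bounded coefficients.

(A) *Static oracles suffice, and the exponent of $1/\varepsilon$ drops from $4$ to $2$.* This holds for the full class of mixed LPs in Theorems 2.1 and 2.2 of [10].

(B) *The exponent $2$ is optimal* for algorithms that see a general range space only through emptiness queries, once $m$ and $n$ are sufficiently large in terms of $\varepsilon$. Deletions and queries to the dual range space do not help.

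(C) *For disks in the plane and halfspaces in $\mathbb R^3$, the exponent is at most $4/3$.* This applies in particular to fractional weighted set cover, hitting set and capacitated packing.

We do not address the continuous independent set LP of [10, Theorem 2.3], which has a constraint for every point of the plane. We also make no attempt to optimize logarithmic factors.

## 2. Background and formal statement of results

Let $(P,R)$ be a range space with $m=|P|$, $n=|R|$ and incidence matrix $I\in\{0,1\}^{m\times n}$. We use the terminology of [10].

**Definition 2.1.** A matrix is *associated* with $(P,R)$ if it consists of rows of $\operatorname{diag}(\alpha)I\operatorname{diag}(\beta)$ for given nonnegative vectors $\alpha,\beta$.

We consider the LP

$$\text{find } x\in\mathbb R^n_{\ge0}\ \text{ s.t. }\ Ax\le\mathbb 1,\quad A'x\le\mathbb 1,\quad Bx\ge\mathbb 1,\quad B'x\ge\mathbb 1. \tag{2.1}$$

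Here $A$ and $B$ are associated with $(P,R)$. The nonnegative matrices $A'$ and $B'$ are explicit, have no zero rows, and have $N$ nonzeroes in total.

**Definition 2.2.** An algorithm *$\varepsilon$-solves* such an LP if it either correctly reports infeasibility, or returns $x\ge0$ for which every packing row has value at most $1+\varepsilon$ and every covering row has value at least $1-\varepsilon$.

**Definition 2.3.** A *static nearly linear emptiness oracle* preprocesses a set $Q\subseteq P$ in $\widetilde O(|Q|)$ time. It then decides whether $Q\cap r=\emptyset$, for a given $r\in R$, in $\widetilde O(1)$ time.

**Conventions.** Throughout, $0<\varepsilon<1/2$. The notation $\widetilde O$ hides polylogarithmic factors in $m,n,N,1/\varepsilon$, and "high probability" means failure probability inverse polynomial in these parameters, for any desired polynomial. As in [10], the nonzero coefficients lie in a known interval whose endpoints have polynomial ratio. We assume the same of each scaling vector. Geometric inputs are in general position, and real arithmetic, including exponentials, has unit cost. Oracles may be randomized and correct with high probability. If their time bounds are expected, so are ours.

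### 2.1. Results

**Theorem 2.1.** *Suppose $(P,R)$ has a static nearly linear emptiness oracle. Then (2.1) can be $\varepsilon$-solved, with high probability, in time*
$$\widetilde O\big(N/\varepsilon+(m+n)/\varepsilon^2\big).$$

The bound in [10] is $\widetilde O(N/\varepsilon+\operatorname{rows}(B')/\varepsilon^2+(m+n)/\varepsilon^4)$, and it requires deletions whenever $B$ is present.

**Theorem 2.2.** *Suppose $(P,R)$ consists of points and disks in the plane, or of points and halfspaces in $\mathbb R^3$. Then (2.1) can be $\varepsilon$-solved, with high probability, in time*
$$\widetilde O\big(N/\varepsilon+(m+n)/\varepsilon^{4/3}\big).$$

Both theorems remain true, under the same hypotheses, if $I$ is replaced by $I^T$, as in Hitting Set.

For the lower bound we allow a more powerful query. An *incidence query* specifies arbitrary sets $Q\subseteq P$ and $S\subseteq R$, and asks whether some range of $S$ contains some point of $Q$. This includes every emptiness query in the primal or dual range space, after any sequence of updates.

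**Theorem 2.3.** *There is a constant $C_0$ such that the following holds for $\varepsilon\le1/24$ and $\min\{m,n\}\ge C_0\varepsilon^{-2}\ln(m+n)$. Suppose a randomized algorithm accesses $I$ only by incidence queries, and $\varepsilon$-solves (2.1) with probability at least $2/3$ for every range space with at most $m$ points and $n$ ranges. Then on some instance with a single explicit constraint it makes $\Omega((m+n)/\varepsilon^2)$ queries in expectation.*

**Corollary 2.1.** *For $m$ points and $n$ disks with polynomially bounded weights and capacities, the following LPs, when feasible and bounded, can be approximated with high probability. The solution is exactly feasible and within a factor $1\pm\varepsilon$ of optimal.*

1. *Weighted set cover, weighted hitting set, and weighted packing of disks into capacitated points, in $\widetilde O((m+n)/\varepsilon^{4/3})$ time.*
2. *Weighted set multicover with integer demands at most $d_{\max}$, in $\widetilde O((m+n)(d_{\max}/\varepsilon)^{4/3})$ time.*

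The corresponding bounds in [10] have exponent $4$ in place of $4/3$.

### 2.2. Technical ideas and other related work

The algorithm of [10] implements the sequential MWU method of Chekuri and Quanrud [11], which builds on [17, 24]. For explicit pure packing and covering LPs, Koufogiannakis and Young [17] spend $\widetilde O((m+n)/\varepsilon^2)$ time after reading the matrix. It is noted in [10] that their method can also be adapted to pure geometric LPs. Theorem 2.2 goes below this $\varepsilon^{-2}$ dependence.

We use matrix-vector products instead of single-coordinate updates. A product is an offline batch of range queries. This is why static oracles suffice, and why one oracle serves both $I$ and $I^T$.

Among solvers of this kind, Mahoney et al. [18] take $\widetilde O(\varepsilon^{-3})$ iterations for mixed LPs. Boob, Sawlani and Wang [6] obtain a width-dependent $1/\varepsilon$ rate using Sherman's area convexity [23]. Diakonikolas and Kornowski [12] recently solved pure packing and covering LPs with $\widetilde O(1/\varepsilon)$ exact products. Even at that rate, sampling each product to relative error $\varepsilon$ would lead to $\varepsilon^{-3}$ overall.

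The property we need is tolerance to much larger errors. In our solver a nearly unbiased relative error $\sigma$ affects the potential only through $\sigma^2$, so $\sigma\approx\sqrt\varepsilon$ is enough. Such a product costs $\widetilde O((m+n)/\varepsilon)$ time with emptiness oracles, and $\widetilde O((m+n)/\varepsilon^{1/3})$ time for halfspaces.

Several ingredients are borrowed:

- The two-stage step is that of mirror-prox [22], whose behavior under noise was analyzed in [16].
- Potentials that couple primal and dual variables through the matrix appear in [6, 12, 23]. Ours is a different function, which yields the primal point in closed form.
- Replenishing the weights follows the fixed-share idea [15], and ignoring well-satisfied covering rows follows [24].
- Approximate counting from emptiness is due to Aronov and Har-Peled [3]. We combine it with threshold sampling [13].
- Shallow cuttings and partition trees were used for approximate halfspace counting in [1, 4].
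- The lower bound uses the change-of-measure argument familiar from bandit problems [19].

## 3. MWU for Positive LPs with Noisy Products

**Definition 3.1.** A random variable $\hat a$ is a *$\sigma$-estimate* of $a\ge0$ if $|\hat a-a|\le\sigma a$ always, and $|\mathbb E\hat a-a|\le\sigma^2a$. For vectors this is required of each coordinate. The coordinates may be dependent.

Stack all constraints into an $\bar m\times n$ matrix $M$, with packing rows $\mathcal P$ and covering rows $\mathcal C$. After rescaling $x$ by a scalar, the nonzero entries of $M$ lie in $[1,U]$. Truncating a feasible solution at $1$ then preserves feasibility. So we may assume that $\mathcal P$ includes the rows $x_j\le1$; in particular, $\bar m\ge n$.

Fix a small absolute constant $\kappa>0$, and then a large absolute constant $C$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in Lemmas 3.1–3.4 do not depend on them. For a failure probability $\delta<1/2$, set

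$$k=\Big\lceil C\ln\frac{\bar mU}{\varepsilon\delta}\Big\rceil,\qquad \sigma=\frac{\kappa\sqrt\varepsilon}{k},\qquad \eta=\frac{\kappa}{k^2},\qquad \rho=\frac1{4k},\qquad T=\Big\lceil\frac{4k}{\eta\varepsilon}\Big\rceil .$$

The choice of $C$ ensures that $k\ge6$ and $5\bar m^2UT\le\delta2^{k-1}$.

**Theorem 3.1.** *Suppose that for any $v\ge0$ we can request a vector that, conditioned on the past, is a $\sigma$-estimate of $Mv$, and likewise for $M^Tv$. Then the LP can be $\varepsilon$-solved with probability at least $1-\delta$, using $O(k^5/\varepsilon)$ requests and $O(\bar m)$ further operations per request. The nonzero entries of every vector $v$ used lie in $[2^{-O(k^2)},2^{O(k^2)}]$.*

### 3.1. The algorithm

Let $\chi_i=1$ for $i\in\mathcal P$ and $\chi_i=-1$ for $i\in\mathcal C$, and define
$$g_i(x)=\chi_i\big((Mx)_i-1\big)-\varepsilon/2 .$$
It suffices to find $x\ge0$ with $g_i(x)\le\varepsilon/2$ for all $i$.

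The *state* consists of a positive weight $w_i$ for each row and a positive price $c_j$ for each column. It determines

$$s=M^Tw,\quad u_j=\frac{s_j}{c_j},\quad x_j=u_j^k,\quad z_j=u_j^{k-1},\quad y_i=w_i\Big(1+\frac k{k-1}(Mz)_i\Big). \tag{3.1}$$

Each round selects a set $\mathcal Q$ of *active* rows and moves in coordinates centered at the current state. For $\xi=(\xi^w,\xi^c)\in\mathbb R^{\mathcal Q}\times\mathbb R^n$, put
$$w_i(\xi)=w_i\exp(\xi_i^w)\quad(i\in\mathcal Q),\qquad c_j(\xi)=c_j(1+\xi_j^c),$$
and leave the inactive weights unchanged. We write $x(\xi),y(\xi),\dots$ for the quantities (3.1) at this state. The update direction $F=(F^w,F^c)$ is

$$F_i^w(\xi)=g_i(x(\xi)),\qquad F_j^c(\xi)=\frac1{c_j}\sum_{i\in\mathcal Q}\chi_iM_{ij}\,y_i(\xi).$$

We compute an approximation $\hat F(\xi)$ by following these formulas, with each product replaced by a fresh request:

1. Estimate $s$, and form $\hat x$ and $\hat z$ from the estimate.
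2. Estimate $M\hat x$, which gives $\hat F^w$. Estimate $M\hat z$, which gives $\hat y$.
3. Estimate the sums in $F^c$ over $\mathcal P$ and over $\mathcal Q\cap\mathcal C$ separately, using $\hat y$, and subtract.

The estimate of $(M\hat x)_i$ in step 2 is called the *estimated load* of row $i$. The algorithm is given in Figure 1.

```
noisy-mwu(M, ε, δ)
1. w ← 0, c ← 0
2. for t = 1, ..., T
   A. add 1 to every w_i, and 2·m̄·U to every c_j
   B. H ← packing rows                    // repair overloaded rows
      for l = 0, 1, 2, ...
         i.   compute fresh estimated loads;
              remove from H the rows with estimated load ≤ 24
         ii.  if H is empty, leave the inner loop
         iii. c ← c + ρ(1+ρ)^l · (estimate of Mᵀ 1_H)
   C. Q ← packing rows, and covering rows with estimated load ≤ 24
   D. ξ  ← η F̂(0)
   E. ξ' ← η F̂(ξ); let x^t be the vector x̂ used in this evaluation
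   F. (w, c) ← (w(ξ'), c(ξ'))
   G. if ‖w‖₁ > 2^k, return "infeasible"
3. return (x^1 + ... + x^T)/T
```
*Figure 1: The solver. Its only access to $M$ is through $\sigma$-estimates of products.*

**Lemma 3.1.** *The vectors $\hat x,\hat z,\hat y$, the estimated loads, and the two sums in step 3 are $O(k\sigma)$-estimates of their exact counterparts. In particular, each is correct within a factor of $2$.*

*Proof.* We use three rules.

First, a nonnegative linear combination of $\theta$-estimates and nonnegative constants is a $\theta$-estimate.

Second, $(1+\tau)^q=1+q\tau+O(k^2\tau^2)$ for $1\le q\le k$ and $|\tau|\le1/k$. So the $q$th power of a $\sigma$-estimate is an $O(k\sigma)$-estimate.

Third, let $\hat a$ be a $\theta$-estimate of $a$, with $\sigma\le\theta\le1$, and let $\tilde a$ be conditionally a $\sigma$-estimate of $\hat a$. Then $|\tilde a-a|\le(\theta+2\sigma)a$ and $|\mathbb E\tilde a-a|\le(\theta^2+2\sigma^2)a$. So $\tilde a$ is a $3\theta$-estimate of $a$.

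Every listed quantity is obtained by using the second rule once and the other rules a constant number of times. Finally, $k\sigma\le\kappa$. ∎

### 3.2. The potential and the repair step

If the LP is feasible, fix a solution $x^*$, so that $x^*\le\mathbb 1$. Define

$$\Psi(w,c)=\sum_iw_i+\frac1{k-1}\sum_j\frac{s_j^k}{c_j^{k-1}}+\langle c,x^*\rangle .$$

Then $\Psi\ge\|w\|_1$, and

$$w_i\frac{\partial\Psi}{\partial w_i}=y_i,\qquad \frac{\partial\Psi}{\partial c_j}=x_j^*-x_j. \tag{3.2}$$

The function $s^k/c^{k-1}$ is the perspective of $s^k$. Thus $\Psi$ is convex and positively homogeneous, and hence subadditive. Statements involving $\Psi$ or $x^*$ assume feasibility; the other statements below do not.

**Lemma 3.2.** *Line A increases $\Psi$ by at most $5\bar m^2U$. Line B stops after $O(k^2)$ iterations and does not increase $\Psi$. After line C, every inactive row has $(Mx)_i>12$, and*

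$$(Mx)_i\le48\ \text{ and }\ (Mz)_i\le97\quad(i\in\mathcal Q),\qquad u_j\le2\quad(j\in[n]). \tag{3.3}$$

*Proof.* The state added in line A has $u_j\le1/2$, so its potential is at most $\bar m+4\bar mUn\le5\bar m^2U$. Subadditivity gives the first claim.

Consider iteration $l$ of line B, just before step (iii). Let $a=M^T\mathbb 1_H$, so that $a_j\le\bar mU$. All earlier sets $H$ in this round contain the present one. Therefore
$$c_j\ge2\bar mU+\tfrac12a_j\big((1+\rho)^l-1\big)\ge\tfrac12a_j(1+\rho)^l. \tag{3.4}$$
Put $\lambda=\rho(1+\rho)^l$. The increment $\Delta$ of $c$ satisfies $\lambda a/2\le\Delta\le2\lambda a\le c/k$. The new primal point $x'$ therefore satisfies $x'\ge x/e$. Every $i\in H$ has $(Mx)_i>12$ and $(Mx^*)_i\le1$. By convexity and (3.2), the change in $\Psi$ is at most
$$\langle\Delta,x^*-x'\rangle\le\lambda\sum_{i\in H}\Big(2(Mx^*)_i-\frac{(Mx)_i}{2e}\Big)\le0 .$$

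Suppose step (iii) is reached with $(1+\rho)^l\ge U2^{k+3}$, and take $i\in H$. If $M_{ij}>0$ then $a_j\ge1$, so (3.4) gives $c_j\ge U2^{k+2}$. Line G ensures that $s_j\le U\|w\|_1\le U2^{k+1}$. Hence $u_j\le1/2$ for all such $j$, and $(Mx)_i\le nU2^{-k}\le1$. This is a contradiction, so $l=O(k^2)$.

A row leaves $H$ with load at most $48$, and loads only decrease as $c$ grows. Together with line C, this proves the claims about $Mx$. The rows $x_j\le1$ give $u_j^k\le48$, so $u_j\le2$. Finally, considering whether $u_j\ge1/2$ shows that $z_j\le2x_j+2^{1-k}$. Thus $(Mz)_i\le96+nU2^{1-k}\le97$ for $i\in\mathcal Q$. ∎

### 3.3. Analysis of one step

Fix the state after line C. Symbols without an argument refer to this state. Let $\mathcal B=\{\xi:\|\xi\|_\infty\le\rho\}$. For $\xi\in\mathcal B$ we have
$$|\ln u_j(\xi)-\ln u_j|\le\rho-\ln(1-\rho)\le0.6/k .$$
So each coordinate of $w,c,s,x,z$ changes by at most a factor of $2$ on $\mathcal B$. By (3.3),

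$$w_i/2\le y_i(\xi)\le O(w_i)\qquad(i\in\mathcal Q,\ \xi\in\mathcal B). \tag{3.5}$$

For $h=(a,b)\in\mathbb R^{\mathcal Q}\times\mathbb R^n$, define
$$\|a\|_w^2=\sum_{i\in\mathcal Q}w_ia_i^2,\qquad\|b\|_c^2=\sum_js_jz_jb_j^2,\qquad\|h\|^2=\|a\|_w^2+\|b\|_c^2 .$$
We measure errors against the vector $\nu=(\mathbb 1,\nu^c)$, and progress against the number $W$, where
$$\nu_j^c=\frac1{c_j}\sum_{i\in\mathcal Q}M_{ij}w_i\le2,\qquad W=\sum_{i\in\mathcal Q}w_i\big(1+(Mx^*)_i\big).$$
Below, $\Psi$ is viewed as a function of $\xi$. Absolute values, squares and inequalities of vectors are coordinatewise.

**Lemma 3.3.** *For all $\xi,\xi'\in\mathcal B$:*

1. $\Omega(1)\|\xi'-\xi\|^2\le\Psi(\xi')-\Psi(\xi)-\langle\nabla\Psi(\xi),\xi'-\xi\rangle\le O(k)\|\xi'-\xi\|^2$.
2. $\|F(\xi')-F(\xi)\|\le O(k)\|\xi'-\xi\|$.
3. $\langle\nabla\Psi(\xi),F(\xi)\rangle\le-\varepsilon W/8$.
4. $\|\nu\|^2=O(W)$ and $\langle|\nabla\Psi(\xi)|,\nu\rangle=O(W)$.
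5. $|\hat F(\xi)|\le O(1)\nu$, $\ |\hat F(\xi)-F(\xi)|\le O(k\sigma)\nu$, and $|\mathbb E\hat F(\xi)-F(\xi)|\le O(k^2\sigma^2)\nu$.

*Proof.* Define two nonnegative linear maps by
$$(\Pi a)_j=\frac1{s_j}\sum_{i\in\mathcal Q}M_{ij}w_ia_i,\qquad(\Lambda b)_i=\sum_jM_{ij}z_jb_j\quad(i\in\mathcal Q).$$
Since $\Pi\mathbb 1\le\mathbb 1$, Cauchy–Schwarz and (3.3) give

$$\begin{aligned}
\|\Pi a\|_c^2&\le\sum_js_jz_j(\Pi a^2)_j=\sum_{i\in\mathcal Q}w_i(Mz)_ia_i^2\le97\|a\|_w^2,\\
\|\Lambda b\|_w^2&\le\sum_{i\in\mathcal Q}w_i(Mz)_i\sum_jM_{ij}z_jb_j^2\le97\|b\|_c^2 .
\end{aligned} \tag{3.6}$$

Use dots for derivatives in a direction $h=(a,b)$ at a point $\xi\in\mathcal B$. Let $\zeta=\Pi|a|+|b|$, so that $\|\zeta\|_c=O(\|h\|)$. Direct differentiation gives
$$\frac{|\dot s_j|}{s_j(\xi)}+\frac{|\dot c_j|}{c_j(\xi)}\le2\zeta_j,\qquad0\le(\ln s_j)^{\cdot\cdot}\le\frac{\ddot s_j}{s_j(\xi)}\le2(\Pi a^2)_j. \tag{3.7}$$
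The nonnegativity in (3.7) is the convexity of the logarithm of a sum of exponentials.

(1) Put $f_j=s_j(\xi)^kc_j(\xi)^{1-k}$, which is $\Theta(s_jz_j)$. Then
$$\ddot\Psi=\sum_{i\in\mathcal Q}w_i(\xi)a_i^2+\frac1{k-1}\sum_jf_j\left[\big((\ln f_j)^{\cdot}\big)^2+k(\ln s_j)^{\cdot\cdot}+\frac{(k-1)b_j^2}{(1+\xi_j^c)^2}\right].$$
All terms are nonnegative. The first sum and the last term in the bracket contribute $\Theta(\|h\|^2)$. By (3.7), $|(\ln f_j)^{\cdot}|\le2k\zeta_j$, so the first term in the bracket contributes $O(k)\|h\|^2$. The middle term contributes $O(\|a\|_w^2)$ by (3.6) and (3.7). Now integrate along the segment from $\xi$ to $\xi'$.

(2) By (3.7) and $x_j\le2z_j$, both $|\dot x_j|$ and $|\dot z_j|$ are $O(k)z_j\zeta_j$. Hence $|\dot F^w|\le O(k)\Lambda\zeta$, and for $i\in\mathcal Q$,
$$|\dot y_i|\le O(w_i)\big(|a_i|+k(\Lambda\zeta)_i\big).$$
Since $1/c_j\le2/s_j$, this gives $|\dot F^c|\le O(1)\,\Pi(|a|+k\Lambda\zeta)$. By (3.6), $\|\dot F\|=O(k)\|h\|$. Integrate again.

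(3) By (3.2), the components of $\nabla\Psi(\xi)$ are $y_i(\xi)$ and $c_j(x_j^*-x_j(\xi))$. Thus
$$\langle\nabla\Psi(\xi),F(\xi)\rangle=\sum_{i\in\mathcal Q}y_i(\xi)\Big[g_i(x(\xi))+\chi_i\big(M(x^*-x(\xi))\big)_i\Big]=\sum_{i\in\mathcal Q}y_i(\xi)\,g_i(x^*).$$
Packing rows have $(Mx^*)_i\le1$ and covering rows have $(Mx^*)_i\ge1$. In both cases $g_i(x^*)\le-\frac\varepsilon4(1+(Mx^*)_i)$. Now apply (3.5).

(4) We have $\nu^c\le2\Pi\mathbb 1$, so (3.6) gives the first bound. For the second,
$$\langle|\nabla\Psi(\xi)|,\nu\rangle\le\sum_{i\in\mathcal Q}\Big[y_i(\xi)+w_i(Mx^*)_i+w_i(Mx(\xi))_i\Big]=O(W).$$

(5) Active loads are at most $96$ on $\mathcal B$. By (3.5), each of the two sums in $F_j^c$, divided by $c_j$, is $O(\nu_j^c)$. The three bounds follow from Lemma 3.1. ∎

**Lemma 3.4.** *The vectors $\xi,\xi'$ of lines D and E lie in $\mathcal B$, and $\mathbb E[\Psi(\xi')]\le\Psi(0)$.*

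*Proof.* Lemma 3.3(5), applied first at $0$ and then at $\xi$, bounds both vectors by $O(\eta)\le\rho$ in every coordinate.

Expand $\Psi(\xi')$ and $\Psi(0)$ around $\xi$, using the upper and the lower bound of Lemma 3.3(1) respectively. Subtracting gives
$$\Psi(\xi')-\Psi(0)\le\langle\nabla\Psi(\xi),\xi'\rangle+O(k)\|\xi'-\xi\|^2-\Omega(1)\|\xi\|^2. \tag{3.8}$$
By parts (2), (4) and (5),
$$\|\xi'-\xi\|^2=\eta^2\|\hat F(\xi)-\hat F(0)\|^2\le O(\eta^2k^2)\big(\|\xi\|^2+\sigma^2W\big).$$
Since $\eta^2k^3\le\kappa^2$, the negative term in (3.8) absorbs the resulting multiple of $\|\xi\|^2$. Now condition on $\xi$ and take expectations. Parts (3), (4) and (5) give
$$\mathbb E[\Psi(\xi')\mid\xi]-\Psi(0)\le\eta W\Big(-\frac\varepsilon8+O(k^2\sigma^2)+O(\eta k^3\sigma^2)\Big).$$
The right side is at most $0$, because $k^2\sigma^2=\kappa^2\varepsilon$ and $\eta k\le1$. ∎

### 3.4. Putting together the analysis

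*Proof of Theorem 3.1.* Suppose the LP is feasible. By Lemmas 3.2 and 3.4, the expected potential at termination is at most $5\bar m^2UT\le\delta2^{k-1}$. Reporting infeasibility requires $\Psi>2^k$. By Markov's inequality this has probability at most $\delta/2$.

Next we bound, for any LP, the probability of returning a bad vector. Fix a row $i$. If round $t$ is executed and $i$ is active in it, let $G_t$ be the value $\hat F_i^w(\xi)$ of line E, and let $D_t=g_i(x^t)-G_t$. Otherwise let $G_t=D_t=0$.

Up to sign, $D_t$ is the error of a single request for $(Mx^t)_i$, a quantity that is at most $4\cdot48=192$. So $|D_t|\le192\sigma$, and the conditional mean of $D_t$ is at most $192\sigma^2\le\varepsilon/8$. By Azuma's inequality,
$$\Pr\Big[\sum_tD_t>\varepsilon T/4\Big]\le\exp\big(-\Omega(T\varepsilon^2/\sigma^2)\big)\le2^{-k}\le\frac{\delta}{2\bar m}.$$
With probability at least $1-\delta/2$, this event occurs for no row.

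Assume so, and suppose the algorithm returns $\bar x$. The weight $w_i$ starts at $1$, is never decreased by line A, and ends at most $2^k$. Hence $\eta\sum_tG_t\le k$. In a round where $i$ is inactive, it is a covering row with $(Mx^t)_i>12/4$, so $g_i(x^t)<0$. Since $g_i$ is affine,
$$g_i(\bar x)\le\frac1T\sum_t(G_t+D_t)\le\frac k{\eta T}+\frac\varepsilon4\le\frac\varepsilon2 .$$

There are $T=O(k^3/\varepsilon)$ rounds, each with $O(k^2)$ requests.

It remains to bound the numbers involved. At every evaluated state, $w_i$ and $s_j$ lie in $[1/2,2^{O(k)}]$, and $c_j\ge1$. In one round, lines A and B add at most $2^{O(k)}$ to $c_j$, and line F adds $O(\eta c_j\nu_j^c)=O(s_j)$. Since $T\le2^k$, we have $c_j\le2^{O(k)}$ throughout. Thus $|\ln u_j|=O(k)$, and the claim on the vectors $v$ follows from (3.1) and Lemma 3.1. ∎

## 4. Fast Implementation with Static Emptiness Oracles

We now supply the estimates. A procedure *computes* a $\sigma$-estimate if its output can be coupled to agree with one with high probability. There are $\widetilde O(1/\varepsilon)$ requests, so a union bound allows us to use such procedures in Theorem 3.1. A run that exceeds its operation bound because of a failed estimate is aborted.

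Let $\gamma\le\sigma^4$ be a sufficiently small inverse polynomial. Input vectors are nonnegative, with nonzero entries between $2^{-\widetilde O(1)}$ and $2^{\widetilde O(1)}$.

**Lemma 4.1.** *Suppose $X$ has mean $a$ and variance at most $a^2$, and $\Pr[|X-a|>\sigma a]\le\gamma$. Then $X$ agrees with a $\sigma$-estimate of $a$ with probability at least $1-\gamma$.*

*Proof.* Truncate $X$ to $[(1-\sigma)a,(1+\sigma)a]$. By Cauchy–Schwarz, the mean changes by at most $a\sqrt\gamma\le\sigma^2a$. ∎

### 4.1. Estimating products in both directions

The following standard reduction also appears in [10, Lemma 4.1].

**Lemma 4.2.** *Given a static nearly linear emptiness oracle and sets $Q\subseteq P$, $S\subseteq R$, the $J$ incidences between $Q$ and $S$ can be listed in $\widetilde O(|Q|+|S|+J)$ time.*

*Proof.* Build a balanced binary tree on $Q$, with an oracle at each node. For each $r\in S$, descend only into nodes whose point set meets $r$. ∎

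This primitive is symmetric in points and ranges, and the next proof uses nothing else.

**Lemma 4.3.** *Given a static nearly linear emptiness oracle, $\sigma$-estimates of $Iv$ and of $I^Tv$ can be computed in $\widetilde O((m+n)/\sigma^2)$ time.*

*Proof.* Call the side indexed by $v$ the *sources* and the other side the *targets*. For each target we want the total weight $a$ of its incident sources. Assume $v\ne0$, and let $v_{\min}$ be its least positive entry.

A *$\tau$-sample* contains each source $p$ independently with probability $\min\{1,v_p/\tau\}$, and gives it weight $\max\{v_p,\tau\}$. Let $X$ be the sampled weight incident to a target. Then $\mathbb EX=a$ and $\operatorname{Var}X\le\tau a$, and the nonconstant summands are at most $\tau$. Bernstein's inequality gives
$$\Pr[|X-a|\ge\theta]\le2\exp\Big(-\frac{\theta^2}{2\tau a+\tau\theta}\Big). \tag{4.1}$$

Set $L=\lceil10\sigma^{-2}\ln(2/\gamma)\rceil$. Start with $\tau=\|v\|_1$ and repeatedly halve it, ending with the first value that is at most $v_{\min}/L$. This gives $\widetilde O(1)$ levels. At each level, draw a $\tau$-sample and compute $X$ for all unresolved targets by Lemma 4.2. A target with $X\ge L\tau$ is *resolved* at this level. At the last level $X=a$, so a target that is never resolved has $a=0$, and we output $0$ for it.

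By (4.1), with high probability $|X-a|\le\frac12\max\{a,L\tau\}$ for all targets at all levels. Condition on this event. A target resolved at level $\tau$ then has $a\ge L\tau/2$. A target with $a\ge2L\tau$ is resolved at level $\tau$ or earlier. So every target examined at level $\tau$ has $a<4L\tau$ and $X\le6L\tau$. Sampled weights are at least $\tau$, so only $O(L)$ incidences are listed per target and level.

Finally, for each level draw a fresh $\tau$-sample, and output its values $X$ for the targets resolved at that level. These values are unbiased and have variance at most $\tau a\le a^2$. By (4.1),
$$\Pr[|X-a|>\sigma a]\le2\exp(-\sigma^2L/6)\le\gamma .$$
With high probability this pass also lists $O(L)$ incidences per target. Lemma 4.1 completes the proof. ∎

### 4.2. Putting together the implementation

*Proof of Theorem 2.1.* Apply Theorem 3.1 with inverse polynomial $\delta$. Then $k=\widetilde O(1)$ and $\sigma^{-2}=\widetilde O(1/\varepsilon)$.

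Products with the explicit rows take $O(N+n)$ time and are exact. Products with $A$, $B$ and their transposes reduce, by diagonal scaling, to Lemma 4.3. A sum of $\sigma$-estimates is a $\sigma$-estimate. So each of the $\widetilde O(1/\varepsilon)$ requests takes $\widetilde O(N+(m+n)/\varepsilon)$ time. The argument is unchanged if $I$ and $I^T$ are exchanged. ∎

## 5. Disks and Halfspaces

By lifting, it suffices to treat halfspaces in $\mathbb R^3$. Separate the upper from the lower halfspaces, and use duality and reflection. Each of $Iv$ and $I^Tv$ then reduces to two instances of the following problem: given weighted planes and query points, estimate for each query the total weight of the planes below it.

We use two classical constructions.

**Fact 5.1** ([9, 21]). *Given $h$ planes in $\mathbb R^3$ and $1\le K\le h$, one can construct in $O(h\log h)$ time a set of $O(h/K)$ interior-disjoint vertical prisms, unbounded from below, that cover all points with at most $K$ planes below them. Each prism meets $O(K)$ planes, which are listed. A point can be located among the prisms in $O(\log h)$ time.*

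**Fact 5.2** ([20]). *Given $h$ points in $\mathbb R^3$ and an integer $s$ with $\sqrt h\le s<h$, one can compute in $O(h\log h)$ time a partition into classes of size between $s$ and $2s$, each enclosed in a simplex, such that every plane crosses $O((h/s)^{2/3})$ of the simplices.*

### 5.1. Sampling in truncated partition trees

The next lemma is the partition tree of [20], stopped early.

**Lemma 5.1.** *Given $h$ points in $\mathbb R^3$ and $t\ge1$, one can build in $\widetilde O(h)$ time a hierarchical partition whose leaves have $O(1+h/t)$ points, with the following property. For any plane, one can split the point set in $\widetilde O(t^{2/3})$ time into $\widetilde O(t^{2/3})$ nodes, each of which either lies on a known side of the plane or is a leaf.*

We call nodes of the first kind *decided*.

*Proof.* Let $s=\lceil h/t\rceil$. A node with $qs$ points is a leaf if $q\le81$. Otherwise apply Fact 5.2 with class size $\lceil s\sqrt q\rceil$. There are at most $\sqrt q$ children, each with at most $3s\sqrt q\le sq^{3/4}$ points. The root has $q\le t$, so the depth is $O(\log\log(t+81))$.

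At an internal node, a query spends $O(\sqrt q)$ time and recurses into $O(q^{1/3})$ children. Since $q^{1/3}(3\sqrt q)^{2/3}=O(q^{2/3})$, the query cost is $t^{2/3}$ times a constant factor per level. This is $\widetilde O(t^{2/3})$. ∎

We apply this lemma first to the queries and then to the planes.

**Lemma 5.2.** *Consider $O(K)$ planes with weights in $[1,2]$, at most $K$ query points, and $t\ge1$. In $\widetilde O(Kt^{2/3})$ time one can compute an unbiased estimate of the weight below each query. Each estimate is a sum of independent terms, and the squared lengths of their ranges sum to $\widetilde O(K^2/t^2)$.*

*Proof.* If $t\ge K$, dualize the planes and build the tree of Lemma 5.1 with leaves of constant size. Storing the total weight at each node lets us answer each query exactly in $\widetilde O(K^{2/3})$ time. So assume $t<K$.

Build the tree on the queries with parameter $t$. Its leaves have $O(K/t)$ queries. Search it with every plane. Add the weight of the plane to a counter at each decided node above it, and append the plane to a list $H_G$ at each undecided leaf $G$. This takes $\widetilde O(Kt^{2/3})$ time, and
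$$\sum_G|H_G|=\widetilde O(Kt^{2/3}). \tag{5.1}$$
After pushing the counters down the tree, it remains to account for the planes of $H_G$ at the queries of $G$.

Fix $G$ with $h=|H_G|\ge1$. Build a tree on the points dual to $H_G$, with parameter
$$t_G=\max\{1,(ht/K)^{3/2}\},$$
and search it with each query of $G$. Decided nodes are counted exactly.

If $t_G\ge h$, the leaves have constant size, and we scan the undecided ones. Otherwise we choose one uniformly random plane from each undecided leaf $Y$. If that plane is below the query, we count its weight $|Y|$ times. This estimate is unbiased. It has $\widetilde O(t_G^{2/3})$ independent random terms, each with range $O(h/t_G)$. Their squared ranges sum to
$$\widetilde O\big(h^2/t_G^{4/3}\big)\le\widetilde O(K^2/t^2).$$
As $t_G<h$ in this case, the hidden factor is polylogarithmic in $K$.

The time spent on $G$ is
$$\widetilde O\big(h+|G|(1+ht/K)\big)=\widetilde O(h+|G|).$$
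Sum over $G$ and use (5.1). ∎

### 5.2. From additive to relative error

**Lemma 5.3.** *For halfspaces in $\mathbb R^3$, $\sigma$-estimates of $Iv$ and $I^Tv$ can be computed in $\widetilde O((m+n)/\sigma^{2/3})$ time.*

*Proof.* Divide the planes of positive weight into $\widetilde O(1)$ classes, with weights in a class differing by at most a factor of $2$. It suffices to treat one class, with $h$ planes and weights scaled to $[1,2]$.

Apply Fact 5.1 for $K=1,2,4,\dots$. At the first value $K\ge h$, use all of space as a single cell instead. Assign each query to a cell containing it, for the smallest possible $K$. Every plane below the query is on the list of that cell.

For $K=1$, scan the list to get the exact answer. For $K>1$, the query was not covered at level $K/2$, so its answer $a$ exceeds $K/2$. Split the queries of each cell into groups of at most $K$. For each $K$ this gives $O((m+n)/K)$ instances of Lemma 5.2.

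Choose $t=\widetilde O(1/\sigma)$ so that the squared ranges in that lemma sum to at most $\sigma^2K^2/(2\ln(2/\gamma))$. Then the variance is at most $a^2$. By Hoeffding's inequality, the error exceeds $\sigma K/2$ with probability at most $\gamma$. Since $\sigma K/2<\sigma a$, Lemma 4.1 applies. The time for each $K$ is $\widetilde O((m+n)t^{2/3})$. ∎

*Proof of Theorem 2.2.* Repeat the proof of Theorem 2.1 with Lemma 5.3 in place of Lemma 4.3. Each request now takes $\widetilde O(N+(m+n)/\varepsilon^{1/3})$ time. ∎

*Proof of Corollary 2.1.* Write the objective as an explicit constraint, and bisect on its value. This takes $\widetilde O(1)$ calls to Theorem 2.2. For the pure LPs in (1), scaling the solution by $1\pm O(\varepsilon)$ makes it feasible.

For (2), include the explicit rows $x_r\le1$ and use accuracy $\Theta(\varepsilon/d_{\max})$. After scaling, we have $x\in[0,1]^R$ of cost at most $(1+\varepsilon)\mathrm{OPT}$ that covers each point $p$ of demand $d_p$ to extent at least $d_p-\varepsilon$. Put $x'_r=\min\{1,x_r/(1-\varepsilon)\}$.

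Suppose exactly $j$ of the ranges containing $p$ have $x'_r=1$. If $j\ge d_p$, then $p$ is covered. Otherwise the remaining ranges containing $p$ have total $x$-value at least $d_p-j-\varepsilon\ge(1-\varepsilon)(d_p-j)$, and so total $x'$-value at least $d_p-j$. Thus $x'$ is feasible and costs $(1+O(\varepsilon))\mathrm{OPT}$. Rescale $\varepsilon$ by a constant. ∎

## 6. A Lower Bound for Emptiness Queries

We show that solving the LP detects one slightly biased row in a random matrix. The hard range spaces are abstract set systems, so there is no conflict with Theorem 2.2.

Let $h=\lfloor\max\{m,n\}/2\rfloor$ and $\ell=\lfloor\min\{m,n\}/2\rfloor$. Under the distribution $\mu_0$, the entries of $Z\in\{0,1\}^{h\times\ell}$ are independent fair bits. The distribution $\mu_i$, for $i\in[h]$, is the same except that entries of row $i$ equal $1$ with probability $1/2-6\varepsilon$.

**Lemma 6.1.** *Suppose an algorithm queries the OR of arbitrary sets of entries of $Z$. Suppose also that, for every $i\in[h]$, its acceptance probabilities under $\mu_0$ and $\mu_i$ differ by at least $1/4$. Then it makes $\Omega(h/\varepsilon^2)$ queries in expectation under $\mu_0$.*

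*Proof.* Let $q$ be this expectation. Answer a query at once if it includes an entry known to be $1$. Otherwise reveal its unknown entries one at a time, stopping at the first $1$. Under $\mu_0$ each newly revealed entry is a fair bit, so at most $2q$ entries are revealed in expectation. For some row $i$, at most $2q/h$ of them lie in row $i$ in expectation.

By the chain rule, the Kullback–Leibler divergence of the transcript under $\mu_0$ from the transcript under $\mu_i$ is at most
$$\frac{2q}h\cdot\frac12\ln\frac1{1-144\varepsilon^2}=O(q\varepsilon^2/h).$$
By Pinsker's inequality this divergence is $\Omega(1)$. ∎

*Proof of Theorem 2.3.* Put $D=(1/2-\varepsilon)\ell$. For $C_0$ large enough, Hoeffding's inequality shows that each of the following holds with probability at least $0.99$:

- Under $\mu_0$, every row of $Z$ has at least $D$ ones.
- Under $\mu_i$, row $i$ has at most $(1/2-5\varepsilon)\ell$ ones.

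We construct an LP that separates these two events.

*Case $m\ge n$.* Take $\ell$ ranges. Each has a private point of demand $1$, and each row of $Z$ is a further point of demand $D$. With one explicit budget constraint, the LP is
$$x\ge\mathbb 1,\qquad Zx\ge D\mathbb 1,\qquad\textstyle\sum_rx_r\le\ell .$$
In the first event, $x=\mathbb 1$ is feasible. In the second, row $i$ has at least $(1/2+5\varepsilon)\ell$ zeroes. Any approximate solution would then satisfy
$$(Zx)_i\le(1+\varepsilon)\ell-(1-\varepsilon)(1/2+5\varepsilon)\ell<(1-\varepsilon)D,$$
so no approximate solution exists.

*Case $n>m$.* Take $\ell$ points of capacity $1$. The ranges are the $\ell$ singletons, each of profit $1$, and the rows of $Z$, each of profit $D$. One explicit constraint asks for profit at least $(1+3\varepsilon)\ell$.

In the first event, no range has profit greater than its size. An approximate packing therefore has profit at most $(1+\varepsilon)\ell<(1-\varepsilon)(1+3\varepsilon)\ell$, so no approximate solution exists. In the second event, take row $i$ together with the singletons outside it. This packing has profit at least $(1+4\varepsilon)\ell$, so the LP is feasible.

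In both cases there are at most $m$ points and $n$ ranges, and an incidence query can be answered by one OR query to $Z$. Accept if the solver reports infeasibility. The acceptance probability is at least $0.99\cdot\frac23=0.66$ under one of $\mu_0,\mu_i$, and at most $0.34$ under the other. Lemma 6.1 gives $\Omega(h/\varepsilon^2)=\Omega((m+n)/\varepsilon^2)$ queries. ∎

## References

[1] P. Afshani and T. M. Chan. "On approximate range counting and depth". *Discrete Comput. Geom.* 42 (2009).

[2] P. K. Agarwal and J. Pan. "Near-linear algorithms for geometric hitting sets and set covers". *Discrete Comput. Geom.* 63 (2020).

[3] B. Aronov and S. Har-Peled. "On approximating the depth and related problems". *SIAM J. Comput.* 38 (2008).

[4] B. Aronov and M. Sharir. "Approximate halfspace range counting". *SIAM J. Comput.* 39 (2010).

[5] N. Bansal and K. Pruhs. "Weighted geometric set multi-cover via quasi-uniform sampling". *ESA* 2012.

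[6] D. Boob, S. Sawlani, and D. Wang. "Faster width-dependent algorithm for mixed packing and covering LPs". *NeurIPS* 2019.

[7] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling". *SODA* 2012.

[8] T. M. Chan and Q. He. "Faster approximation algorithms for geometric set cover". *SoCG* 2020.

[9] T. M. Chan and K. Tsakalidis. "Optimal deterministic algorithms for 2-d and 3-d shallow cuttings". *Discrete Comput. Geom.* 56 (2016).

[10] C. Chekuri, S. Har-Peled, and K. Quanrud. "Fast LP-based approximations for geometric packing and covering problems". *SODA* 2020.

[11] C. Chekuri and K. Quanrud. "Randomized MWU for positive LPs". *SODA* 2018.

[12] J. Diakonikolas and G. Kornowski. "Nearly-tight oracle complexity of packing and covering linear programs". arXiv:2611.30805 (2026).

[13] N. Duffield, C. Lund, and M. Thorup. "Learn more, sample less: control of volume and variance in network measurement". *IEEE Trans. Inform. Theory* 51 (2005).

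[14] A. Ene, S. Har-Peled, and B. Raichel. "Geometric packing under nonuniform constraints". *SIAM J. Comput.* 46 (2017).

[15] M. Herbster and M. K. Warmuth. "Tracking the best expert". *Machine Learning* 32 (1998).

[16] A. Juditsky, A. Nemirovski, and C. Tauvel. "Solving variational inequalities with stochastic mirror-prox algorithm". *Stochastic Systems* 1 (2011).

[17] C. Koufogiannakis and N. E. Young. "A nearly linear-time PTAS for explicit fractional packing and covering linear programs". *Algorithmica* 70 (2014).

[18] M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. "Approximating the solution to mixed packing and covering LPs in parallel $\widetilde O(\varepsilon^{-3})$ time". *ICALP* 2016.

[19] S. Mannor and J. N. Tsitsiklis. "The sample complexity of exploration in the multi-armed bandit problem". *J. Mach. Learn. Res.* 5 (2004).

[20] J. Matoušek. "Efficient partition trees". *Discrete Comput. Geom.* 8 (1992).

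[21] J. Matoušek. "Reporting points in halfspaces". *Comput. Geom.* 2 (1992).

[22] A. Nemirovski. "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems". *SIAM J. Optim.* 15 (2004).

[23] J. Sherman. "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow". *STOC* 2017.

[24] N. E. Young. "Sequential and parallel algorithms for mixed packing and covering". *FOCS* 2001.
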